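# Judging Careerists by Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a principal who sees everything a careerist does still hold him responsible for how things turn out? We study this question in Liu's two-type model of reform policymaking, allowing reforms to vary in promise. Suppose a replacement is at least as likely to be congruent as the incumbent. If the noncongruent type's preferences do not depend on the state, no information about results improves selection in any equilibrium. If he has a stake in success and no outcome is certain, we find the exact range of the career premium on success. Except where the principal is indifferent after both outcomes, the premium can offset his stake but can neither add to it nor reverse it. In a class of environments with a positive stake and weak career concerns, every equilibrium punishes success at some effort level. The condition on the replacement is tight: for a range of parameters, an arbitrarily small incumbency advantage supports retention for success and dismissal for failure.

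## 1 Introduction

Organizations like to promote officials who work hard and deliver. An organization that cannot write contracts, however, promotes whoever looks like the best colleague afterwards. It rewards delivery only if delivery says something about the official.

Two examples show why this matters. Suppose two governors put the same visible effort into similar reforms, and only one succeeds. Success suggests that he knew local conditions were favorable, in which case even a lukewarm reformer would have tried. Failure suggests that the other governor pressed on against the odds. A superior looking for committed reformers may prefer the one who failed. Next, consider the proposal of Teets (2015) to evaluate Chinese cadres on both implementation and long-run performance. Whether the second criterion survives alongside the first depends on what results reveal once effort is known.

Liu (2020) argues that they reveal nothing. In his model, an agent chooses whether to reform and how hard to implement. Performance-based retention is credible when effort is hidden, and disappears from the equilibria he describes when effort is observed. His Appendix B.4 explains that actions are a sufficient statistic for the agent's type. But an outcome carries information about the state. Given the action, state and type are generally dependent, because both went into the choice. Sufficiency can fail even in Liu's own model (Section B.1).

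We ask: when the principal observes implementation, can results still affect a career? If so, in which direction, and by how much?

We let a reform's prospects follow an arbitrary distribution, let the noncongruent type care about success, and let the replacement differ in quality from the incumbent. Our restrictions on behavior hold in every perfect Bayesian equilibrium, mixed or pure, without any refinement.

Our first result gives a different basis for Liu's conclusion. Suppose the noncongruent type's preferences are independent of the state, and the replacement is at least as likely to be congruent as the incumbent. Then one explicit rule that ignores results is a best response in every equilibrium. This holds whatever the congruent type wants, and even if the principal learns the state itself.

Our main result concerns the *success premium*, the career value of succeeding rather than failing at a given effort. Keep the condition on the replacement, suppose no outcome is certain, and let the noncongruent type value success at $\theta_N$. Unless the principal is indifferent after both outcomes, the premium lies between $0$ and $-\theta_N$. Every value in this range that does not exceed the value of office in magnitude can occur. So when both types like success, the principal never strictly prefers both to retain after success and to dismiss after failure. She may well do the opposite. With weak career concerns, we give conditions under which she does so in every equilibrium.

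The reason is that a reward for success draws the noncongruent type into a reform when prospects are good. The congruent type works at least as hard in every state in which both reform. Thus, among suitably chosen rewarded efforts, he can be overrepresented only when prospects are poor. The successes then come disproportionately from the type the principal wants to remove.

Two further results concern institutions. An example shows that disclosing results on top of actions can make the principal worse off. And under Liu's payoffs, for a range of parameters, performance-based retention becomes possible once the incumbent is slightly more promising than his replacement.

Our study belongs to the literature on transparency in political agency (Maskin and Tirole, 2004; Fox, 2007). Prat (2005) shows that observing actions in addition to consequences can hurt. Fox and Van Weelden (2012) and Li (2022) show that observing consequences can hurt too, when reputation concerns competence. We take reputation to concern preferences, as Liu does, and characterize the incentives that consequences can support once actions are known. That selection limits sanctioning is the theme of Fearon (1999).

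The inference in our first example is known as explaining away (Wellman and Henrion, 1993). Related signal extraction drives Bénabou and Tirole (2006) and Frankel and Kartik (2019). Explaining away presumes that behavior is monotone in its causes. Monotonicity can fail here, because the reward for success is endogenous and varies with effort, and our main theorem does not assume it. Daley and Green (2014) combine a costly action with a noisy grade, but their grade depends directly on the type.

Our first result uses the familiar retention rule that leaves a biased type indifferent. McClellan and Rappoport study reputation with a state-independent partisan type, and Kartik, Squintani and Tinn (2024) derive limits on the use of information from opposed interests. Finally, rewards for failure appear in Manso (2011) and in Lukyanov, Vlasova and Ziskelevich (2025), who exploit the concentration of failures among marginal projects. Those rewards are contractual, whereas ours come from inference alone.

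## 2 Model

### 2.1 Policy setting

An agent (he) acts for a principal (she). His action $a$ is either the status quo $q$ or a reform with effort $e\in E$, where $E\subseteq[0,1]$ is a Borel set. He privately observes the reform's prospects $\omega\in[0,1]$, drawn from a distribution $G$. A reform succeeds ($S$) with probability $\omega e$ and otherwise fails ($F$).

### 2.2 Strategies

The agent is congruent ($t=C$) with probability $\pi\in(0,1)$ and noncongruent ($t=N$) otherwise. His type is private and independent of $\omega$. His strategy gives a distribution $\sigma_t(\cdot\mid\omega)$ over actions.

The principal's strategy $\rho$ gives a probability of retention for each *record* she might observe. If she dismisses the agent, his replacement is congruent with probability $\tau\in(0,1)$.

### 2.3 Payoffs

The agent values retention at $R>0$. In addition, he gets $0$ from the status quo and
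$$\theta_t\,\omega e-f_t-c(e)$$
in expectation from a reform. Here $\theta_t$ is his stake in success, $f_t\in\mathbb R$ is a fixed cost, and $c$ is any measurable cost function. We assume $\theta_C>\max\{\theta_N,0\}$.

The principal gets $v>0$ from a success, $-v$ from a failure and $0$ from the status quo. She also gets $\alpha Q$, where $\alpha>0$ and $Q$ is the probability that the final officeholder is congruent.

### 2.4 Information structures

Under *Full-Transparency*, the record consists of the action, including effort, and the outcome. This is our setting unless stated otherwise. Under *Action-Transparency*, the record is the action alone.

### 2.5 Timing of interactions

1. Nature draws $(t,\omega)$, and the agent observes both.
2. The agent acts, and the outcome of any reform is realized.
3. The principal sees the record and retains or replaces him.

### 2.6 Interpretation

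We refer to
$$\theta_C=2v,\quad \theta_N=0,\quad f_C=f_N=v,\quad c(e)=e^2/\lambda,\quad E=[0,1]$$
as *Liu's payoffs*. His model also has $\omega\in\{0,1\}$ and $\tau=\pi$.

A noncongruent agent with $\theta_N>0$ is a lukewarm reformer. One with $\theta_N<0$ wants the reform to fail, as in Liu's Appendix B.5. When $\tau<\pi$, the incumbent has an advantage over his replacement.

## 3 Analysis

### 3.1 Definitions

In an *equilibrium*, the agent chooses optimally given $\rho$, and $\rho$ maximizes $Q$ given his strategy. Every perfect Bayesian equilibrium has these properties. Conversely, the belief $\tau$ justifies any decision after an unexpected record. "Almost every" refers to the equilibrium distribution.

Let $\mu$ be the posterior probability of congruence. A record is *good*, *neutral* or *bad* news as $\mu$ is above, equal to or below $\tau$. An effort $e>0$ is

- *neutral* if both of its outcomes are neutral news;
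- *performance-based* if success is good news and failure is bad news;
- *perverse* if success is bad news and failure is good news.

The *success premium* is
$$b(e)=R\,[\rho(e,S)-\rho(e,F)].$$
It equals $R$ at a performance-based effort and $-R$ at a perverse one. In Liu's equilibrium with hidden effort, success carries the full premium $R$.

### 3.2 Equilibria

Our first result does not need the reform technology. Let the state and action spaces be arbitrary, with the state still independent of the type. Let the principal observe $a$ and any signal whose distribution depends only on $(a,\omega)$. Give the congruent type any preferences.

Write the noncongruent type's expected payoff, apart from retention, as $-k(a)+\varepsilon(a,\omega)$. Here $k\ge0$, $k(q)=0$, and $\varepsilon$ takes values in an interval of length $\eta$. Define
$$\rho^*(a)=\min\{1,\,k(a)/R\}.$$

**Proposition 1 (Irrelevance of results).** *Fix any equilibrium of this general environment, and hold the agent's strategy fixed. Switching to $\rho^*$ lowers $Q$ by at most*
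$$\max\{\pi-\tau,0\}+\tau(1-\pi)\,\frac{\eta}{R}.$$
*In particular, if $\eta=0$ and $\tau\ge\pi$, then $\rho^*$ is a best response. Almost surely, whatever the signal, we then have $\mu\le\tau$ when $k(a)=0$, $\mu=\tau$ when $0<k(a)<R$, and $\mu\ge\tau$ when $k(a)\ge R$.*

Liu's model has $\eta=0$ and $\tau=\pi$. There, results may move the principal's belief, but never from one side of her threshold to the other. The noncongruent type can copy anything the congruent type does. The retention he forgoes by not copying is therefore limited by the cost he saves, and $\rho^*$ already exploits that cost fully.

We now return to the reform model and allow the noncongruent type any stake.

**Proposition 2 (The success premium).** *Suppose $\tau\ge\pi$ and $0<\omega<1$ almost surely.*

1. *In every equilibrium, almost every effort $e>0$ is either neutral or satisfies*
$$\min\{0,-\theta_N\}\le b(e)\le\max\{0,-\theta_N\}.\tag{1}$$
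*If $\tau>\pi$ and $G$ has no atoms, almost every effort $e>0$ satisfies (1), whether neutral or not.*
2. *Conversely, take any $b\in[-R,R]$ within the bounds in (1). For some $G$, $E$, $c$, $f_C$ and $f_N$, there is an equilibrium in which $b$ is the premium at a non-neutral effort used with positive probability.*

At a non-neutral effort, the noncongruent type's total gain from success, $\theta_N+b(e)$, lies between $0$ and $\theta_N$. His career partly insures him against the outcome. A lukewarm reformer can be penalized for success, but never so heavily that he wants to fail. A saboteur can be rewarded for success, but never so generously that he wants to succeed. Raising the value of office does not widen these bounds.

**Corollary 1.** *Maintain the assumptions of Proposition 2.*

1. *If $\theta_N\ge0$, performance-based efforts have probability zero in every equilibrium.*
2. *If $R>|\theta_N|$, the principal has a best response that ignores outcomes in every equilibrium. If $R\le|\theta_N|$, this fails in some equilibrium for some $G$, $E$, $c$, $f_C$ and $f_N$.*

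Punishing success can also be unavoidable.

**Proposition 3 (Punishing success).** *Suppose $\tau=\pi$, $0<\theta_N<\theta_C$, $f_C=f_N=f\ge0$, and $c(e)=e^2/\lambda$ with $0<\lambda\le2/\theta_N$. Let $G$ have a continuous density $g$ that is positive on $(0,1)$, with $g(1)=0$. Let $E=\{1/n,2/n,\dots,1\}$.*

*For all sufficiently small $f$ and all sufficiently large $n$, there is $\bar R>0$ such that the following holds whenever $R<\bar R$. An equilibrium exists, and in every equilibrium some perverse effort is used with positive probability.*

With weak career concerns, effort roughly reveals the product $\theta_t\omega$. Some effort level is about equally likely to come from either type. At that level the noncongruent type must have had better prospects, so success points to him. The proposition does not cover the strong career concerns on which Liu focuses. For those, Proposition 2 shows only that a penalty on success is possible when $\theta_N>0$.

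### 3.3 Welfare comparison

If actions were sufficient statistics, disclosing results would add nothing. The following example shows that disclosure can be harmful.

Let $\tau=\pi$, $v=f_C=f_N=100$, $\theta_C=200$, $\theta_N=122$ and $R=2$. Let $E=\{0.9,1\}$, with $c(0.9)=0$ and $c(1)=15$. Prospects are $0.6$ with probability $5/9$ and $0.9$ with probability $4/9$.

**Proposition 4 (Comparison of information structures).** *In this example, each information structure has a unique equilibrium. When $\omega=0.9$, the noncongruent type reforms with probability $1$ under Action-Transparency and $5/6$ under Full-Transparency. The agent's behavior is otherwise the same. The principal strictly prefers Action-Transparency if and only if $\alpha\pi<62$.*

Under Full-Transparency, an agent who exerts effort $0.9$ is always retained after failure, but only with probability $40/81$ after success. This discourages the reforms that the lukewarm agent undertakes, all of which benefit the principal. She selects better but gets worse policy.

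### 3.4 Policy implications

An organization that wants to reward both effort and results has another instrument: the standard against which it compares the incumbent.

**Proposition 5 (Incumbency advantage).** *Suppose $G$ has a positive density on $(0,1)$.*

1. *Assume Liu's payoffs and $2\sqrt{\lambda v}<\lambda R\le1$. There is $\tau_0<\pi$ such that, for every $\tau\in(\tau_0,\pi)$, some equilibrium has the effort $\lambda R/2$ used with positive probability and performance-based.*
2. *Assume $f_C=f_N$, and take any $\tau$. Consider an equilibrium in which each type's action is pure and nondecreasing in $\omega$, with $q$ ranked lowest. Then $\mu(e,S)\le\mu(e,F)$ at every effort $e>0$ used with positive probability.*

The parameters in part 1 satisfy Liu's assumptions, so his choice $\tau=\pi$ lies exactly on the boundary. Just beyond it, the full premium $R$ is credible, although Proposition 1 shows that results improve selection by at most $\pi-\tau$.

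Part 2 shows what this costs. Success can be better news than failure only if behavior is not monotone in prospects. In the equilibrium of part 1, the congruent agent protects his career by working very hard on middling reforms. On the most promising reforms he works less and lets the result speak for him.

## 4 Conclusion

We have asked what results can do for a career once implementation is observed. With two types, uncertain outcomes and no incumbency advantage, a principal who is not indifferent can only offset the noncongruent type's own stake in the outcome. If that stake is zero, results have no value for selection. If it is positive, any premium that remains works against success.

This supports Liu's doubts about evaluating officials on effort and performance together. It also shows that those doubts rest on the quality of the replacement and on what misaligned officials want, since results can remain informative after effort is known.

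## References

Bénabou, R. and J. Tirole (2006). Incentives and prosocial behavior. *American Economic Review* 96.

Daley, B. and B. Green (2014). Market signaling with grades. *Journal of Economic Theory* 151.

Fearon, J. (1999). Electoral accountability and the control of politicians. In *Democracy, Accountability, and Representation*. Cambridge University Press.

Fox, J. (2007). Government transparency and policymaking. *Public Choice* 131.

Fox, J. and R. Van Weelden (2012). Costly transparency. *Journal of Public Economics* 96.

Frankel, A. and N. Kartik (2019). Muddled information. *Journal of Political Economy* 127.

Kartik, N., F. Squintani and K. Tinn (2024). Information revelation in constant-sum games: Elections and beyond. arXiv:2406.17084.

Li, H. (2022). Transparency and policymaking with endogenous information provision. arXiv:2204.08876.

Liu, L. (2020). Motivating careerists. arXiv:2012.01331. Section numbers refer to the revised version.

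Lukyanov, G., A. Vlasova and M. Ziskelevich (2025). Paying for failure in expert advice. arXiv:2508.19707.

Manso, G. (2011). Motivating innovation. *Journal of Finance* 66.

Maskin, E. and J. Tirole (2004). The politician and the judge: Accountability in government. *American Economic Review* 94.

McClellan, A. and D. Rappoport. Signaling good faith by taking stands. Working paper.

Milgrom, P. and R. Weber (1985). Distributional strategies for games with incomplete information. *Mathematics of Operations Research* 10.

Prat, A. (2005). The wrong kind of transparency. *American Economic Review* 95.

Teets, J. (2015). The politics of innovation in China: Local officials as policy entrepreneurs. *Issues & Studies* 51.

Wellman, M. and M. Henrion (1993). Explaining "explaining away". *IEEE Transactions on Pattern Analysis and Machine Intelligence* 15.

## Appendix A Omitted Proofs

### A.1 Preliminary

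Let $P_t$ be the distribution of records under type $t$, and let $P=\pi P_C+(1-\pi)P_N$. Put
$$\ell=\frac{\tau(1-\pi)}{\pi(1-\tau)},\qquad \nu=P_C-\ell P_N.$$
Note that $\ell\ge1$ exactly when $\tau\ge\pi$.

**Lemma 1.** *We have $Q=\tau+\pi(1-\tau)\int\rho\,d\nu$ and $\pi(1-\tau)\,d\nu=(\mu-\tau)\,dP$. A rule is a best response if and only if $\nu\ge0$ on all subsets of $\{\rho>0\}$ and $\nu\le0$ on all subsets of $\{\rho<1\}$.*

*Proof.* We have $Q=\tau+\int\rho\,(\mu-\tau)\,dP$. By Bayes' rule, $\pi\,dP_C=\mu\,dP$ and $(1-\pi)\,dP_N=(1-\mu)\,dP$. These give both identities, and the last claim follows by pointwise maximization. ∎

In the reform model, type $t$'s total payoff from effort $e$ is
$$\omega e\,[\theta_t+b(e)]+R\rho(e,F)-f_t-c(e).$$
The noncongruent type's payoff from any action is thus affine in $\omega$. Its slope is $z(e)=e[\theta_N+b(e)]$ for a reform, and $z(q)=0$.

**Lemma 2.** *Fix any retention rule.*

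1. *If $a$ is optimal for $N$ at $\omega$ and $a'$ is optimal for $N$ at $\omega'>\omega$, then $z(a')\ge z(a)$.*
2. *If the reform $e$ is optimal for $N$ and the reform $e'$ is optimal for $C$ at the same $\omega>0$, then $e'\ge e$.*

*Proof.* In each case, add the two incentive constraints. The first pair gives $(\omega'-\omega)[z(a')-z(a)]\ge0$. The second gives $\omega(\theta_C-\theta_N)(e'-e)\ge0$. ∎

### A.2 Proof of Proposition 1

Let $p(a,\omega)$ be the equilibrium probability of retention, and define
$$V(a,\omega)=R\,[p(a,\omega)-\rho^*(a)]\le R.$$
Let $a'$ be optimal for $N$ at $\omega$. For every action $a$,
$$V(a',\omega)\ge Rp(a',\omega)-k(a')\ge Rp(a,\omega)-k(a)-\eta.$$
Taking $a=q$ gives $V(a',\omega)\ge-\eta$.

If $k(a)\le R$, the display says that $V(a',\omega)\ge V(a,\omega)-\eta$. If $k(a)>R$, then $V(a,\omega)\le0$, so the same inequality holds.

Write $\mathbb E_t$ for expectation under type $t$, and let $m=\max\{\mathbb E_CV,0\}\in[0,R]$. The state has the same distribution under both types, so $\mathbb E_NV\ge m-\eta$. By Lemma 1,
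$$R\,[Q(\rho)-Q(\rho^*)]=\pi(1-\tau)\,\mathbb E_CV-\tau(1-\pi)\,\mathbb E_NV\le(\pi-\tau)m+\tau(1-\pi)\eta.$$
This proves the bound. If $\eta=0$ and $\tau\ge\pi$, then $\rho^*$ does as well as the best response $\rho$. Applying Lemma 1 to $\rho^*$ gives the claims about $\mu$. ∎

### A.3 Proof of Proposition 2

**Part 1.** Let $\nu_S$ and $\nu_F$ be the signed measures on efforts obtained by restricting $\nu$ to successes and failures. For a Borel set $K$ of positive efforts, put
$$d(\omega)=\sigma_C(K\mid\omega)-\ell\,\sigma_N(K\mid\omega).$$
Given $(e,\omega)$, the variable $\mathbf 1_S/e$ has mean $\omega$. Hence, for every $\omega_0\in[0,1]$,
$$\int(\omega-\omega_0)\,d(\omega)\,dG=\int_K\Big(\frac1e-\omega_0\Big)\,d\nu_S-\omega_0\,\nu_F(K).\tag{2}$$
We cover the efforts that violate (1) by countably many sets $K$, and show that both sides of (2) vanish on each.

*Step 1: covering violations of the upper bound.* An effort $e>0$ violates the upper bound exactly when $z(e)>e\max\{\theta_N,0\}$. Such efforts form the union of the sets
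$$K=\{e\in E:\ 0<e\le e_0,\ z(e)>z_0\}$$
over rational $e_0>0$ and rational $z_0>e_0\max\{\theta_N,0\}$. Fix one such set.

*Step 2: the agent's incentives.* Let $\omega_0$ be the infimum of the states in $(0,1)$ at which some action with $z>z_0$ is optimal for $N$. Set $\omega_0=1$ if there is no such state.

If $\omega<\omega_0$, then $\sigma_N(K\mid\omega)=0$, so $d(\omega)\ge0$.

If $\omega>\omega_0$, Lemma 2(1) shows that every optimal action of $N$ has $z>z_0>0$. Each is therefore a reform with positive effort. If also $\sigma_C(K\mid\omega)>0$, Lemma 2(2) shows that each has effort at most $e_0$. Thus
$$\sigma_C(K\mid\omega)>0\quad\Longrightarrow\quad\sigma_N(K\mid\omega)=1.\tag{3}$$
Since $\ell\ge1$, we get $d(\omega)\le0$. The integrand on the left of (2) is therefore nonpositive almost everywhere.

*Step 3: the principal's incentives.* On $K$ we have $b>0$, so $\rho(e,S)>0$ and $\rho(e,F)<1$. By Lemma 1, $\nu_S\ge0$ and $\nu_F\le0$ on $K$. Both terms on the right of (2), taken with their signs, are nonnegative.

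Together with Step 2, this shows that both terms are zero, and that $d(\omega)=0$ for almost every $\omega\ne\omega_0$.

*Step 4: neutrality.* If $0<\omega_0<1$, both weights on the right of (2) are positive. So $\nu_S$ and $\nu_F$ vanish on $K$.

If $\omega_0\in\{0,1\}$, then $d=0$ almost everywhere, because $0<\omega<1$. Thus $\nu_S(K)+\nu_F(K)=0$. Equation (2) gives $\nu_S(K)=0$ when $\omega_0=0$, and $\nu_F(K)=0$ when $\omega_0=1$. Each measure has constant sign on $K$, so again both vanish there.

Both outcomes have positive probability at any positive effort. By Lemma 1, almost every effort in $K$ is neutral.

Now suppose $\ell>1$ and $G$ has no atoms, so that $d=0$ almost everywhere. Below $\omega_0$ we have $\sigma_N(K\mid\omega)=0$. Above it, $\sigma_C(K\mid\omega)>0$ would give $d(\omega)\le1-\ell<0$ by (3). Either way, $d(\omega)=0$ forces both probabilities to be zero. So $K$ has probability zero.

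*Step 5: the lower bound.* An effort $e>0$ violates the lower bound exactly when $z(e)<e\min\{\theta_N,0\}$. Cover these efforts by the sets
$$K=\{e\in E:\ 0<e\le e_0,\ z(e)<z_0\}$$
over rational $e_0>0$ and rational $z_0<e_0\min\{\theta_N,0\}$. Let $\omega_0$ be the supremum of the states in $(0,1)$ at which some action with $z<z_0$ is optimal for $N$, or $0$ if there is none.

Above $\omega_0$, type $N$ avoids $K$, so $d\ge0$. Below $\omega_0$, all his optimal actions have $z<z_0<0$ and are reforms. So (3) holds there and $d\le0$. The integrand on the left of (2) is now nonnegative.

On $K$ we have $b<0$, so $\nu_S\le0$ and $\nu_F\ge0$. Both terms on the right of (2) are nonpositive. They therefore vanish, and Step 4 applies with the two sides of $\omega_0$ exchanged.

**Part 2.** We use two states $0<\omega_L<\omega_H<1$, with $\Pr(\omega_H)=\phi$. The principal dismisses after the status quo.

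*Case $\theta_N\ge0$.* Here $b\le0\le\theta_N+b$. Choose the states close enough that $\omega_L(\theta_C+b)\ge\omega_H(\theta_N+b)$. Let $E=\{1/2,1\}$ and
$$c(1/2)=0,\qquad c(1)=\tfrac12\omega_H(\theta_C-b),\qquad f_C=f_N=R+\tfrac12\omega_H(\theta_N+b).$$
The principal retains after effort $1$, and sets $\rho(1/2,F)=1$ and $\rho(1/2,S)=1+b/R$.

Effort $1/2$ then yields $\frac12[\omega(\theta_t+b)-\omega_H(\theta_N+b)]$. Switching to effort $1$ adds $\frac12[\omega(\theta_t-b)-\omega_H(\theta_C-b)]$, which is nonpositive and is zero for $(C,\omega_H)$. So it is optimal for $(C,\omega_H)$ to choose $1$, for $(C,\omega_L)$ and $(N,\omega_H)$ to choose $1/2$, and for $(N,\omega_L)$ to choose $q$.

Effort $1$ reveals $C$, and $q$ reveals $N$. Choose $\phi$ so that $(1-\phi)\omega_L=\ell\phi\,\omega_H$. Then success at effort $1/2$ is neutral. Failure is good news, because $1-\phi>\ell\phi$ and $1-\omega_L/2>1-\omega_H/2$. The principal's rule is therefore optimal.

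*Case $\theta_N<0$.* Here $\theta_N+b\le0\le b$. Let $E=\{1\}$ and $c=0$. Set $\rho(1,S)=1$ and $\rho(1,F)=1-b/R$. Reform yields $\omega(\theta_t+b)+R-b-f_t$.

Choose the fixed costs so that this is zero for $(N,\omega_L)$ and $(C,\omega_H)$, and let these two reform. The other two weakly prefer $q$, and choose it.

Choose $\phi$ so that $\phi(1-\omega_H)=\ell(1-\phi)(1-\omega_L)$. Then failure is neutral, and $\phi>\ell(1-\phi)$. Hence success is good news. Since $\ell\ge1$, the status quo is bad news. ∎

### A.4 Proof of Corollary 1

A performance-based effort is not neutral and has $b=R>0$. This violates (1) when $\theta_N\ge0$.

If $R>|\theta_N|$, then (1) also excludes $|b|=R$ at almost every non-neutral effort. So almost no effort has one good and one bad outcome. It is then optimal to retain after an action exactly when one of its outcomes is good news.

If $R\le|\theta_N|$, use the construction in Part 2 of Section A.3 with $|b|=R$. Raise $\phi$ slightly in the first case, and lower it slightly in the second. The neutral outcome, after which the agent is dismissed, becomes bad news. The other inequalities between beliefs are strict, and the agent's incentives are unchanged. ∎

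### A.5 Proof of Proposition 3

**Existence.** A Bayesian game with finitely many actions, bounded payoffs and independent types has an equilibrium in mixed strategies (Milgrom and Weber, 1985, Theorem 1). Apply this with the principal choosing among her finitely many pure retention rules.

**A perverse effort.** Under type $t$, the product $w=\theta_t\omega$ has density $h_t(w)=g(w/\theta_t)/\theta_t$, extended by zero above $\theta_t$. This is continuous on $(0,\infty)$ because $g(1)=0$.

We have $h_C>h_N=0$ on $[\theta_N,\theta_C)$, and both densities integrate to one. So $h_C<h_N$ somewhere in $(0,\theta_N)$. Hence there is $w^*\in(0,\theta_N)$ with $h_C(w^*)=h_N(w^*)=h>0$. Let $e^*=\lambda w^*/2\in(0,1)$, and suppose $f<\lambda (w^*)^2/4$.

First ignore career concerns. A reform yields
$$\frac{\lambda w^2}{4}-\frac{(e-\lambda w/2)^2}{\lambda}-f.$$
Let $e_n$ be a grid point nearest to $e^*$. For large $n$, either type chooses $e_n$ exactly when $w$ lies in
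$$I_n=\{w:\ |\lambda w/2-e_n|<1/(2n)\},$$
up to endpoints. These intervals shrink to $w^*$. Therefore
$$\frac{P_t(e_n,S)}{|I_n|}\to\frac{h\,e^*w^*}{\theta_t},\qquad \frac{P_t(e_n,F)}{|I_n|}\to h\Big(1-\frac{e^*w^*}{\theta_t}\Big).$$
Since $\theta_C>\theta_N$, for all large $n$ we have
$$P_C(e_n,S)<P_N(e_n,S),\qquad P_C(e_n,F)>P_N(e_n,F).\tag{4}$$

Fix such an $n$ and restore career concerns. Distinct actions have distinct slopes in $\omega$ when $R=0$, so the best action at $R=0$ is unique outside finitely many states. Under any retention rule, the agent still chooses it whenever its advantage over every other action exceeds $R$. The probability of the remaining states tends to zero with $R$.

Thus (4) holds in every equilibrium once $R$ is small. As $\ell=1$, the effort $e_n$ is perverse. ∎

### A.6 Proof of Proposition 4

Payoffs apart from retention are as follows.

| $(t,\omega)$ | $q$ | $e=0.9$ | $e=1$ |
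|---|---|---|---|
| $(C,0.6)$ | 0 | 8 | 5 |
| $(C,0.9)$ | 0 | 62 | 65 |
| $(N,0.6)$ | 0 | −34.12 | −41.8 |
| $(N,0.9)$ | 0 | −1.18 | −5.2 |

Since $R=2$, the first three rows have the dominant actions $0.9$, $1$ and $q$, respectively. The last row never chooses effort $1$. Let $\kappa$ be the probability that it chooses effort $0.9$.

The status quo reveals $N$, and effort $1$ reveals $C$. So $(N,0.9)$ compares his probability of retention after effort $0.9$ with $1.18/2=0.59$.

Under Action-Transparency, effort $0.9$ is good news because $5/9>4\kappa/9$. Hence $\kappa=1$.

Under Full-Transparency, failure at effort $0.9$ is good news because $\frac59(0.46)>\frac49(0.19)\kappa$. Success at that effort has probability $0.3$ under $C$ and $0.36\kappa$ under $N$.

- If $\kappa<5/6$, the agent is always retained, which forces $\kappa=1$.
- If $\kappa>5/6$, he is retained with probability $0.19$, which forces $\kappa=0$.

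So $\kappa=5/6$. Indifference requires $0.19+0.81\,\rho(0.9,S)=0.59$, which gives $\rho(0.9,S)=40/81$. These strategies form an equilibrium.

Full-Transparency thus lowers the noncongruent type's probability of reform by $\frac49\cdot\frac16=\frac2{27}$. Each lost reform was worth $62$ to the principal. Under both structures, retaining exactly the reformers is a best response, so $Q$ rises by $\frac2{27}\pi(1-\pi)$. Her net loss is $\frac2{27}(1-\pi)(62-\alpha\pi)$. ∎

### A.7 Proof of Proposition 5

**Part 1.** Put $k(e)=v+e^2/\lambda$ and
$$e_1=\frac{\lambda R}{2},\qquad \omega_N=\frac{k(e_1)}{Re_1},\qquad \bar e=\sqrt{\lambda(R-v)}.$$
The assumptions give $\lambda v<1/4$, $Re_1>2v$, $\omega_N<1$ and $e_1<\bar e<1$. Also, $k(\bar e)=R$. Define
$$\chi_x(e)=k(e)-R-2vx(e-e_1)+Re_1(x-\omega_N).$$
In state $x$, this is the congruent type's payoff from $e_1$ with retention only after success, minus his payoff from $e$ with certain retention.

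At $x=\omega_N$, we have $\chi_x(\bar e)<0$ and
$$\chi_x(1)>k(1)-R-2v(1-e_1)=\frac{(1-\lambda v)(1-\lambda R)}{\lambda}\ge0.$$
Choose $x_1\in(\omega_N,1)$ so that $x_1(1-e_1)<\omega_N$ and $\chi_x(\bar e)<0<\chi_x(1)$ for all $x\in[\omega_N,x_1]$. Take any $\ell$ with
$$\max\left\{\frac{G(x_1(1-e_1))}{G(\omega_N)},\ \frac{1-G(x_1)}{1-G(\omega_N)}\right\}<\ell<1.$$
These values correspond to an interval $\tau\in(\tau_0,\pi)$. Choose $x\in(\omega_N,x_1)$ with $1-G(x)=\ell\,[1-G(\omega_N)]$. Then choose $e_2\in(\bar e,1)$ with $\chi_x(e_2)=0$.

Let the principal retain after success at $e_1$ and after either outcome at $e_2$, and dismiss otherwise.

*The agent.* Any other reform yields at most $\lambda v^2-v<0$. Type $N$ gets $R-k(e_2)<0$ from $e_2$ and $Re_1(\omega-\omega_N)$ from $e_1$. He chooses $e_1$ above $\omega_N$ and $q$ below it.

For type $C$, the payoff from $e_1$ has slope $e_1(2v+R)>2v$ in $\omega$, while the payoff from $e_2$ has slope $2ve_2<2v$. The two payoffs cross at $x$, where they are positive. The payoff from $e_2$ is zero at a state $\omega_q$, and $\chi_x(e_2)=0$ gives
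$$\omega_q=\frac{k(e_2)-R}{2ve_2}\le x\Big(1-\frac{e_1}{e_2}\Big)\le x_1(1-e_1).$$
So he chooses $q$ below $\omega_q$, effort $e_2$ between $\omega_q$ and $x$, and effort $e_1$ above $x$.

*The principal.* Effort $e_2$ reveals $C$. The status quo is bad news, since $G(\omega_q)<\ell\,G(\omega_N)$. By the choice of $x$, we have $\nu(e_1,S)+\nu(e_1,F)=0$. Moreover,
$$\nu(e_1,S)=e_1\,[1-G(x)]\,\big(\mathbb E[\omega\mid\omega>x]-\mathbb E[\omega\mid\omega>\omega_N]\big)>0.$$
So $e_1$ is performance-based. Unexpected efforts are attributed to $N$.

**Part 2.** Let $a_t(\omega)$ be type $t$'s action. When $f_C=f_N$, the argument for Lemma 2(2) also compares a positive effort with $q$. Thus $a_C(\omega)\ge a_N(\omega)$ whenever $a_N(\omega)$ is a positive effort.

Fix $e>0$, and let $I_t=\{\omega:a_t(\omega)=e\}$. If just one of these sets has positive probability, both outcomes reveal the same type. So suppose both do.

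Take $\omega\in I_C$ and $\omega'\in I_N$ with $\omega>\omega'$. Then
$$e=a_N(\omega')\le a_N(\omega)\le a_C(\omega)=e,\qquad e=a_N(\omega')\le a_C(\omega')\le a_C(\omega)=e.$$
So both states lie in $I_C\cap I_N$. It follows that $I_C\setminus I_N$ lies below $I_N$, and $I_N\setminus I_C$ lies above $I_C$. Hence $\mathbb E[\omega\mid I_C]\le\mathbb E[\omega\mid I_N]$.

Given $e$, the congruent type therefore succeeds weakly less often. Bayes' rule gives $\mu(e,S)\le\mu(e,F)$. ∎

## Appendix B Model Robustness

The equilibria constructed in this paper are perfect Bayesian. We do not claim that they survive the divinity refinement that Liu imposes.

### B.1 Actions need not be sufficient statistics

Take Liu's model with $\lambda v<1$ and $0<\lambda(R-v)<1$. Let the principal retain exactly after effort $\bar e=\sqrt{\lambda(R-v)}$.

The congruent type with $\omega=1$ strictly prefers this effort. Everyone else is indifferent between it and $q$. Let the noncongruent type with $\omega=0$ choose it with a small positive probability, and let the rest choose $q$.

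Both outcomes are good news and $q$ is bad news, so this is an equilibrium. Yet $\mu(\bar e,S)=1>\mu(\bar e,F)$. The outcome changes the principal's belief without changing her decision, as Proposition 1 permits.

### B.2 Neutral efforts

The exception in Proposition 2 is needed when $\tau=\pi$. Take Liu's payoffs with $\lambda v<1$ and $2\sqrt{\lambda v}<\lambda R\le2$. Let there be two states, one close to $0$ and one close to $1$. Let the principal retain only after success at effort $\lambda R/2$.

Both types then choose that effort in the high state and $q$ in the low state. Every record on the path is neutral, so the rule is optimal, although its premium $R$ violates (1). It is sustained only by the principal's indifference.

### B.3 More types

Proposition 1 never uses the congruent type's incentives, and Part 1 of Proposition 2 uses them only through Lemma 2(2). Both therefore allow any mixture of equally valuable congruent types, provided that in Proposition 2 each has a stake above $\theta_N$.

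Heterogeneity among noncongruent agents matters more. Let $\tau=\pi$, and suppose a fraction $\delta$ of them are unable to reform. Records of reform are then judged as if $\ell=1-\delta$, and the status quo only becomes worse news. Under the assumptions of Proposition 5(1), its construction gives a performance-based effort for every sufficiently small $\delta>0$.
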